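\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\vol}{\mathrm{vol}_{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\asym}{\operatorname{asym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title[An affine isoperimetric inequality for the floating body]{An affine isoperimetric inequality for the floating body at small positive density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $d\geq 3$ there exists $\delta _{d}>0$ such that, for $0<\delta \leq \delta _{d}$, the volume of the convex floating body $K_{\delta }$ is minimized among convex bodies $K\subset \mathbb{R}^{d}$ of given volume by ellipsoids, and only by them. In the same range, uniform measures on ellipsoids remain the only minimizers among all probability measures with a given bound on the density. In the plane the inequality is false for every $\delta \in (0,1/2)$, even for symmetric bodies close to the disc. A weaker inequality of Blaschke-Santal\'{o} type holds for small $\delta $ in every dimension $d\geq 2$. The thresholds come from a compactness argument and are not explicit.
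\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq 2$, let $\delta \in (0,1/2)$ and let $\mu $ be a probability measure on $\mathbb{R}^{d}$. Its \textit{floating body} is the set
\[
F_{\delta }(\mu )=\bigcap \{\mathfrak{H}:\mathfrak{H}\text{ is a closed half-space and }\mu (\mathfrak{H})\geq 1-\delta \}.
\]
When $\mu $ is uniform on a convex body $K$, this is the convex floating body $K_{\delta }$ of B\'{a}r\'{a}ny and Larman \cite{BL} and Sch\"{u}tt and Werner \cite{SW}. For general $\mu $ it is a multivariate quantile, known in statistics as a half-space depth region (see \cite{Fr2} and \cite{NSW}). We write $B$ for the Euclidean unit ball, $v_{d}$ for its volume, and $r=r(d,\delta )$ for the radius of $B_{\delta }$. In this paper we ask how small the floating body can be.

Fresen \cite{Fr} showed that for fixed $\delta <e^{-1}$ the floating body of an isotropic convex body is comparable to a ball whose radius is the isotropic constant $L_{K}$. The hyperplane conjecture, now a theorem of Klartag and Lehec \cite{KL}, is therefore an upper bound for the size of $K_{\delta }$. At the lower end it is classical that ellipsoids minimize $L_{K}$ for given volume. With quantiles in place of variances, the corresponding statement would be
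\begin{equation}
\frac{\vol(K_{\delta })}{\vol(K)}\geq \frac{\vol(B_{\delta })}{\vol(B)}=r^{d}.  \label{question}
\end{equation}

Several results point towards (\ref{question}). For $\delta \leq 8^{-d}$, the left side is at least $(1-4\delta ^{1/d})^{d}$ by \cite{Fr}. It is at least $1-C_{d}\delta ^{2/(d+1)}$ by \cite{BL}, and $\delta ^{2/(d+1)}$ is the order of $1-r^{d}$. By \cite{SW}, the volume lost in passing from $K$ to $K_{\delta }$, suitably normalized, converges as $\delta \rightarrow 0$ to the affine surface area of $K$. Thus the limiting case of (\ref{question}) is the affine isoperimetric inequality (see \cite{Pe} and \cite{Lu}), and (\ref{question}) holds for all $\delta $ below a threshold \textit{that depends on} $K$. Finally, ellipsoids are known to be exact minimizers for two close relatives of the floating body, namely random polytopes (Groemer \cite{Gr}) and $L_{p}$-centroid bodies (Lutwak, Yang and Zhang \cite{LYZ}). Paouris and Pivovarov \cite{PP} extended both results to bounded densities.

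None of this decides (\ref{question}) for a given pair $(d,\delta )$. The answer turns out to depend on the dimension. For a compact set $K$ of positive volume, let
\[
\asym(K)=\min \left\{ \frac{\vol(K\triangle E)}{\vol(K)}:E\text{ is an ellipsoid, }\vol(E)=\vol(K)\right\} .
\]

\begin{theorem}
\label{bodies}For every $d\geq 3$ there exist $\delta _{d},c_{d}>0$ such that for all $\delta \in (0,\delta _{d}]$ and all convex bodies $K\subset \mathbb{R}^{d}$,
\[
\frac{\vol(K_{\delta })}{\vol(K)}\geq r^{d}+c_{d}\,\delta ^{2/(d+1)}\asym(K)^{2}.
\]
In particular (\ref{question}) holds in this range, with equality only for ellipsoids.
\end{theorem}

The inequality (\ref{question}) does not in fact need convexity, nor any substitute such as log-concavity.

\begin{theorem}
\label{measures}For every $d\geq 3$ there exists $\delta _{d}>0$ such that for all $\delta \in (0,\delta _{d}]$ and all probability measures $\mu $ on $\mathbb{R}^{d}$ with a bounded density $\varphi $,
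\[
\vol(F_{\delta }(\mu ))\geq r^{d}\,\Vert \varphi \Vert _{\infty }^{-1}.
\]
Equality holds if and only if $\mu $ is uniform on an ellipsoid.
\end{theorem}

Some restriction on $\delta $ is necessary. The floating body of a simplex has volume zero when $\delta =(d/(d+1))^{d}$. If $\mu $ is uniform on $d+1$ equal small balls centred at the vertices of a simplex, then $F_{\delta }(\mu )$ is empty for $\delta =1/(d+1)$, so the threshold in theorem \ref{measures} must depend on $d$. Our proof gives no explicit value for $\delta _{d}$, and we do not know whether the threshold in theorem \ref{bodies} can be taken independent of $d$.

All the evidence for (\ref{question}) listed above is equally valid in the plane. Nevertheless the inequality fails there, however small $\delta $ may be.

\begin{theorem}
\label{plane}Let $d=2$. For every $\delta \in (0,1/2)$ there are smooth centrally symmetric convex bodies $K$, arbitrarily close to $B$ and of the same area, such that $\mathrm{vol}_{2}(K_{\delta })<\mathrm{vol}_{2}(B_{\delta })$.
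\end{theorem}

In particular Steiner symmetrization, which underlies \cite{Gr}, \cite{LYZ} and \cite{PP}, can increase the area of the floating body. What survives in the plane is an inequality for the polar. For a convex body $L$, let $L^{\ast }$ denote the polar of $L$ with respect to its centroid.

\begin{theorem}
\label{polar}For every $d\geq 2$ there exists $\delta _{d}^{\prime }>0$ such that for all $\delta \in (0,\delta _{d}^{\prime }]$ and all probability measures $\mu $ on $\mathbb{R}^{d}$ with a bounded density $\varphi $, the set $F_{\delta }(\mu )$ is a convex body and
\[
\vol(F_{\delta }(\mu )^{\ast })\leq v_{d}^{2}\,r^{-d}\,\Vert \varphi \Vert _{\infty }.
\]
Equality holds if and only if $\mu $ is uniform on an ellipsoid.
\end{theorem}

The positive results rest on one elementary estimate: the volume of a cap is at least the signed volume between the cutting hyperplane and the boundary of $K$ inside any narrow cone. We use a field of elliptical cones, one for each boundary point of the floating body. Fixed fields show that an almost minimizer is close to an ellipsoid. Near the ball we expand in spherical harmonics, as Fuglede \cite{Fu} did for the classical isoperimetric problem. A second variation alone is not enough, because the estimate must be uniform in $\delta $ and we have no control of the curvature of $K$. We therefore treat three ranges of frequencies with three different fields of cones. The dimension matters at wavelengths comparable to the width of a cap or shorter. The rim of a cap is a $(d-2)$-dimensional sphere, and when $d=2$ every function on this sphere is affine.

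\section{Preliminaries}

The letters $c,C$ denote positive constants that depend only on $d$. We write $r=\cos \alpha $ with $\alpha \in (0,\pi /2)$, and put $t=\tan \alpha $. Thus $t\rightarrow 0$ as $\delta \rightarrow 0$. Let $\sigma $ be the uniform probability measure on $S^{d-1}$, let $\Vert \cdot \Vert $ be the norm of $L^{2}(\sigma )$, and let $\nabla $ and $\nabla ^{2}$ be the spherical gradient and Hessian. Given $\xi \in S^{d-1}$, we write $\E_{v}$ for the average over $v$ in the unit ball of $\xi ^{\perp }$, and $\E_{\omega }$ for the average over $\omega $ in the unit sphere of $\xi ^{\perp }$. If $I$ is the identity on $\xi ^{\perp }$, then
\[
\E_{v}\,v\otimes v=\frac{I}{d+1},\qquad \E_{\omega }\,\omega \otimes \omega =\frac{I}{d-1}.
\]

The radial function of a star body $K$ is $\rho _{K}=1/\Vert \cdot \Vert _{K}$. We call a set \textit{isotropic} if its centroid is the origin and its covariance matrix is a multiple of the identity. The Blaschke-Santal\'{o} inequality (see \cite{Pe} and \cite{MP}) states that every convex body $L$ satisfies
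\begin{equation}
\vol(L)\vol(L^{\ast })\leq v_{d}^{2},  \label{santalo}
\end{equation}
with equality only for ellipsoids.

We write $f=\sum f_{k}$ for the expansion of $f\in L^{2}(\sigma )$ in spherical harmonics, so that $\Vert \nabla f_{k}\Vert ^{2}=\lambda _{k}\Vert f_{k}\Vert ^{2}$ with $\lambda _{k}=k(k+d-2)$. The normalized Gegenbauer polynomials (see \cite{AH}) are
\begin{equation}
p_{k}(\phi )=\E_{\omega }(\cos \phi +i\omega _{1}\sin \phi )^{k},  \label{laplace}
\end{equation}
where $\omega _{1}$ is a coordinate of $\omega $. They obey $|p_{k}|\leq 1$ and
\begin{equation}
-p_{k}^{\prime }(\phi )=\frac{\lambda _{k}}{\sin ^{d-2}\phi }\int_{0}^{\phi }p_{k}(s)\sin ^{d-2}s\,ds.  \label{ode}
\end{equation}
It follows from (\ref{ode}) that $p_{k}^{2}+(p_{k}^{\prime })^{2}/\lambda _{k}$ is non-increasing on $[0,\pi /2)$ for $k\geq 1$, and that on this interval
\begin{equation}
|p_{k}^{\prime }(\phi )|\leq \min \left\{ \frac{\lambda _{k}\tan \phi }{d-1},\sqrt{\lambda _{k}}\right\} .  \label{pbound}
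\end{equation}
For $k\geq 1$ and $\eta =\xi \cos \phi +\omega \sin \phi $ we have
\begin{equation}
\E_{\omega }f_{k}(\eta )=p_{k}(\phi )f_{k}(\xi ),\qquad \E_{\omega }[f_{k}(\eta )\omega ]=-\frac{p_{k}^{\prime }(\phi )}{\lambda _{k}}\nabla f_{k}(\xi ).  \label{means}
\end{equation}
The first identity is the Funk-Hecke formula. For the second, use the first and (\ref{ode}) to integrate $f_{k}$ over the spherical cap with centre $\xi $ and radius $\phi $, and then differentiate with respect to $\xi $.

The following lemma contains the only essential use of the hypothesis $d\geq 3$.

\begin{lemma}
\label{rim}Let $d\geq 3$. For $f\in C(S^{d-1})$ define
\[
\mathcal{D}(f)^{2}=\int \min_{a\in \mathbb{R},\,z\in \xi ^{\perp }}\E_{\omega }\big(f(\xi \cos \alpha +\omega \sin \alpha )-a-\langle z,\omega \rangle \big)^{2}d\sigma (\xi ).
\]
If $t\leq c$, then $\sum_{\lambda _{k}t^{2}>1}\Vert f_{k}\Vert ^{2}\leq C\mathcal{D}(f)^{2}$.
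\end{lemma}

\begin{proof}
By (\ref{means}) and orthogonality, $\mathcal{D}(f)^{2}=\sum_{k\geq 1}e_{k}\Vert f_{k}\Vert ^{2}$, where
\[
e_{k}=1-p_{k}(\alpha )^{2}-(d-1)p_{k}^{\prime }(\alpha )^{2}/\lambda _{k}\geq 0.
\]
If the lemma fails, there is a sequence of pairs $(\alpha ,k)$ with $\alpha \rightarrow 0$, $\alpha \sqrt{\lambda _{k}}\rightarrow x\in \lbrack 1,\infty ]$ and $e_{k}\rightarrow 0$. By (\ref{laplace}), the functions $y\mapsto p_{k}(y/\sqrt{\lambda _{k}})$ converge locally uniformly, together with their derivatives, to $b(y)=\E_{\omega }e^{iy\omega _{1}}$.

If $x<\infty $, then $e_{k}\rightarrow 1-b(x)^{2}-(d-1)b^{\prime }(x)^{2}$. This is the squared distance in $L^{2}(S^{d-2})$ from $e^{ix\omega _{1}}$ to the affine functions. It is positive, because the even part $\cos (x\omega _{1})$ is not constant when $d\geq 3$.

If $x=\infty $, the monotonicity of $p_{k}^{2}+(p_{k}^{\prime })^{2}/\lambda _{k}$ gives
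\[
\limsup (1-e_{k})\leq (d-1)(b(y)^{2}+b^{\prime }(y)^{2})
\]
for every $y>0$. Since $\omega _{1}$ has a density when $d\geq 3$, the right side tends to zero as $y\rightarrow \infty $. Both cases contradict $e_{k}\rightarrow 0$.
\end{proof}

By a \textit{field} we mean a family $A(\xi )$ of symmetric operators on the spaces $\xi ^{\perp }$. Given $f\in C(S^{d-1})$, let $\widetilde{f}(x)=|x|^{-d}f(x/|x|)$ and define
\[
\M_{A}f(\xi )=\E_{v}\widetilde{f}(\xi +tA(\xi )v).
\]
For smooth $f$, the restriction to $\xi ^{\perp }$ of the Hessian of $\widetilde{f}$ at $\xi $ is
\[
Hf=\nabla ^{2}f-d\cdot fI.
\]
Let $H^{\ast }$ denote the formal adjoint of $H$, which maps fields to functions.

\begin{lemma}
\label{jacobian}Let $A$ range over a bounded subset of a finite dimensional space of smooth fields. For all sufficiently small $t$ and all $f\in C(S^{d-1})$,
\[
\int \M_{A}f\,d\sigma =\int f\left( 1+\frac{t^{2}}{2(d+1)}H^{\ast }(A^{2})+t^{4}J_{t,A}\right) d\sigma ,
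\]
where $J_{t,A}(\xi )$ is smooth in $(t,A,\xi )$, including at $t=0$. For $A=I$ the expression in parentheses does not depend on $\xi $.
\end{lemma}

\begin{proof}
Let $V\in \mathbb{R}^{d}$ consist of the first $d$ coordinates of a uniform point of $S^{d}$. For every $\xi $, the projection $P_{\xi }V$ of $V$ onto $\xi ^{\perp }$ is uniform in the unit ball of $\xi ^{\perp }$. Hence $\M_{A}f(\xi )=\E\widetilde{f}(\Phi )$ with $\Phi =\xi +tA(\xi )P_{\xi }V$. For small $|t|$, the map $\xi \mapsto \Phi /|\Phi |$ is a diffeomorphism of the sphere that depends smoothly on $(t,A,V)$. Changing variables and averaging over $V$, we write $\int \M_{A}f\,d\sigma $ as the integral of $f$ against a smooth function of $(t,A,\xi )$. This function is even in $t$. Its first two Taylor coefficients are identified by the expansion
\[
\M_{A}f=f+\frac{t^{2}}{2(d+1)}\tr(A^{2}Hf)+O(t^{4}),
\]
valid for smooth $f$. The last assertion follows from rotation invariance.
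\end{proof}

\section{Caps and cones}

An \textit{outer half-space} of a convex body $L$ is an open half-space disjoint from $L$ whose boundary is the unique supporting hyperplane at some point of $\partial L$. We say that $L$ is a $\delta $\textit{-core} of a probability measure $\mu $ if $\mu (\mathfrak{H})\leq \delta $ for every outer half-space $\mathfrak{H}$ of $L$. In the next three lemmas, $\mu $ is a probability measure with density $\varphi \leq 1$.

\begin{lemma}
\label{core}(i) The outer half-spaces of a convex body cover its complement.

(ii) For every $\varepsilon \in (0,1)$ there exists $\delta (d,\varepsilon )>0$ such that if $\delta \leq \delta (d,\varepsilon )$, then every $\delta $-core of $\mu $ has volume greater than $1-\varepsilon $.

(iii) If $\delta \leq \delta (d,1/2)$, then $F_{\delta }(\mu )$ is a convex body and is a $\delta $-core of $\mu $.
\end{lemma}

\begin{proof}
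Suppose that $B\subset L\subset dB$, and let $g=\Vert \cdot \Vert _{L}$, which is $1$-Lipschitz. For $\gamma <1/(2d)$, choose a $\gamma $-net in $S^{d-1}$ consisting of at most $n(d,\gamma )$ points where $g$ is differentiable. If $\xi $ belongs to the net, $\eta \in S^{d-1}$ and $|\eta -\xi |\leq \gamma $, then the Euclidean gradient $Dg$ obeys
\[
\langle Dg(\xi ),\eta \rangle \geq g(\xi )-\gamma \geq (1-2d\gamma )g(\eta ).
\]
Hence $n(d,\gamma )$ outer half-spaces $\{\langle Dg(\xi ),\cdot \rangle >1\}$ cover the complement of $(1-2d\gamma )^{-1}L$. By John's theorem the same is true of any convex body, with a suitable centre of dilation. This proves (i). It also shows that a $\delta $-core satisfies $1\leq (1-2d\gamma )^{-d}\vol(L)+n(d,\gamma )\delta $, which proves (ii).

For (iii), let $q(\theta )=\min \{s:\mu (\langle \cdot ,\theta \rangle >s)\leq \delta \}$. This function is bounded and lower semicontinuous on $S^{d-1}$, so we may define the convex function
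\[
\Psi (x)=\max_{\theta \in S^{d-1}}(\langle x,\theta \rangle -q(\theta )).
\]
The sets $L^{\tau }=\{\Psi \leq \tau \}$ are compact, and $L^{0}=F_{\delta }(\mu )$. Since $|D\Psi |=1$ almost everywhere, the level sets of $\Psi $ are null and $\vol(L^{\tau })$ is continuous in $\tau $. At each of its boundary points, $L^{\tau }$ has a supporting hyperplane of the form $\{\langle \cdot ,\theta \rangle =q(\theta )+\tau \}$. Hence $L^{\tau }$ is a $\delta $-core whenever $\tau \geq 0$ and $\vol(L^{\tau })>0$. By (ii) no $\tau \geq 0$ has $\vol(L^{\tau })=1/2$, and therefore $\vol(L^{0})>1/2$.
\end{proof}

We call $(K,L)$ a $\delta $\textit{-pair} if $L$ is a convex body, $K\supset L$ is compact,
\begin{equation}
\conv(L\cup \{x\})\subset K\quad \text{for all }x\in K,  \label{star}
\end{equation}
and $L$ is a $\delta $-core of the uniform probability measure on $K$. The set $K$ need not be convex. If $0\in \mathrm{int}(L)$, then (\ref{star}) gives $\Vert x+y\Vert _{K}\leq \Vert x\Vert _{K}+\Vert y\Vert _{L}$, so $K$ is a star body with a Lipschitz gauge. We pass from measures to pairs by pushing mass towards $L$.

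\begin{lemma}
\label{compress}If $L$ is a $\delta $-core of $\mu $ and $\vol(L)<1$, then there is a set $K$ of volume one such that $(K,L)$ is a $\delta $-pair.
\end{lemma}

\begin{proof}
Assume that $0\in \mathrm{int}(L)$ and let $g=\Vert \cdot \Vert _{L}$. Choose a continuous, strictly increasing and unbounded function $w\geq 0$ with $\int w(g)\varphi <\infty $. Among all probability densities $\psi \leq 1$ that have $L$ as a $\delta $-core, minimize $\int w(g)\psi $. A minimizing sequence is tight, so a weak$^{\ast }$ limit point in $L^{\infty }$ is a minimizer. Denote it by $\psi $, and let $K$ be the support of $\psi (x)dx$.

Let $x\in K\setminus L$ and let $z$ be an interior point of $\conv(L\cup \{x\})$. There are small balls $U$ and $V$, centred at $x$ and $z$ respectively, such that $\sup_{V}g<\inf_{U}g$ and $V\subset \conv(L\cup \{x^{\prime }\})$ for every $x^{\prime }\in U$. Any outer half-space that meets $V$ then contains $U$. If $\int_{V}(1-\psi )>0$, choose $a,b\in (0,1]$ with $a\int_{U}\psi =b\int_{V}(1-\psi )$. The density $\psi -a\psi 1_{U}+b(1-\psi )1_{V}$ satisfies all the constraints and gives a smaller integral, which is impossible. Hence $\psi =1$ almost everywhere on $\conv(L\cup \{x\})$.

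Since $\vol(L)<1$, the set $K\setminus L$ is not empty. It follows that $L\subset K$ and that (\ref{star}) holds. Since $\int \psi =1$, it also follows that $K$ is bounded. The interiors of the above convex hulls cover $sK$ for every $s\in (0,1)$, so $\psi =1_{K}$ almost everywhere.
\end{proof}

\begin{lemma}
\label{round}If an ellipsoid $L$ with $\vol(L)\leq r^{d}$ is a $\delta $-core of $\mu $, then $\mu $ is uniform on an ellipsoid of volume one.
\end{lemma}

\begin{proof}
We may assume that $L=sB$. Let $E$ be the centred ball of volume one, so that $L\subset E_{\delta }$. The function $P(x)=\sigma \{\theta :\langle x,\theta \rangle >s\}$ vanishes on $L$ and is strictly increasing in $|x|$ outside $L$. By Fubini's theorem and the bound $\varphi \leq 1$,
\[
\delta \geq \int P\varphi \geq \int_{E}P\geq \delta .
\]
Equality in the middle forces $\varphi =1_{E}$ almost everywhere.
\end{proof}

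The following proposition is proved in sections 4 and 5.

\begin{proposition}
\label{main}For every $d\geq 3$ there exist $\delta _{d},c>0$ such that every $\delta $-pair with $0<\delta \leq \delta _{d}$ satisfies
\[
\frac{\vol(L)}{\vol(K)}\geq r^{d}+ct^{2}\asym(K)^{2}.
\]
\end{proposition}

\begin{proof}[Proof of theorems \ref{bodies} and \ref{measures}]
We may assume that $\delta _{d}\leq \delta (d,1/2)$. If $K$ is a convex body, then $(K,K_{\delta })$ is a $\delta $-pair by lemma \ref{core}. Theorem \ref{bodies} follows, since $t^{d+1}\geq c\delta $ by (\ref{kappa}) below.

For theorem \ref{measures}, rescale so that $\Vert \varphi \Vert _{\infty }=1$, and suppose that $L=F_{\delta }(\mu )$ has volume at most $r^{d}$. Lemmas \ref{core} and \ref{compress} provide a $\delta $-pair $(K,L)$ with $\vol(K)=1$. By proposition \ref{main}, $K$ agrees with an ellipsoid $E$ up to a null set. The outer half-spaces of $L$ are then disjoint from $E_{\delta }$, so $L\supset E_{\delta }$. Comparing volumes, we obtain $L=E_{\delta }$. By lemma \ref{round}, $\mu $ is uniform on an ellipsoid, and for such measures equality holds.
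\end{proof}

We now derive the basic estimate. Let $(K,L)$ be a $\delta $-pair with $\vol(K)=v_{d}$ and $0\in \mathrm{int}(L)$. On the sphere we use the notation
\begin{equation}
f=\rho _{K}^{d}-1,\qquad u=\log \rho _{L},\qquad \Delta =\int \rho _{L}^{d}\,d\sigma -r^{d}.  \label{notation}
\end{equation}
Thus $\int f\,d\sigma =0$ and $\Delta =\vol(L)/\vol(K)-r^{d}$. For almost every $\xi $, the set $\{x:\langle x,\xi -\nabla u(\xi )\rangle >\rho _{L}(\xi )\}$ is an outer half-space. For $v\in \xi ^{\perp }$ with $\langle \nabla u(\xi ),v\rangle <1$, define
\[
R_{\xi }(v)=\rho _{K}(\xi +v)^{d}-\rho _{L}(\xi )^{d}(1-\langle \nabla u(\xi ),v\rangle )^{-d}.
\]
In the coordinates $x=s(\xi +v)$ we have $dx=s^{d-1}ds\,dv$. Integrating in $s$ over the part of $K$ in the outer half-space gives
\begin{equation}
\int (R_{\xi })_{+}\,dv\leq d\delta v_{d}=:\kappa \,v_{d-1}t^{d-1}.  \label{cap}
\end{equation}
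For the pair $(B,rB)$ equality holds, and $R_{\xi }$ is positive exactly where $|v|<t$. Therefore
\begin{equation}
\kappa =\frac{d\delta v_{d}}{v_{d-1}t^{d-1}}=\E_{v}(1+t^{2}|v|^{2})^{-d/2}-r^{d}=\frac{d}{d+1}t^{2}+O(t^{4}).  \label{kappa}
\end{equation}
For a positive definite operator $A$ on $\xi ^{\perp }$, put
\[
\Xi (A)=\E_{v}(1+t^{2}|Av|^{2})^{-d/2}-\frac{\kappa }{\det A}-r^{d}.
\]

\begin{lemma}
\label{cone}If $A$ is a continuous positive definite field and $t|A\nabla u|\leq 1/2$ almost everywhere, then
\[
\Delta +\frac{d}{2}t^{2}\int \rho _{L}^{d}|A\nabla u|^{2}\big(1+Ct^{2}|A\nabla u|^{2}\big)d\sigma \geq \int \Xi (A)\,d\sigma +\int \M_{A}f\,d\sigma .
\]
\end{lemma}

\begin{proof}
Restricting the integral in (\ref{cap}) to an ellipsoid gives $\E_{v}R_{\xi }(tAv)\leq \kappa /\det A$. In other words,
\begin{equation}
\rho _{L}^{d}\,\E_{v}(1-t\langle A\nabla u,v\rangle )^{-d}-r^{d}\geq \Xi (A)+\M_{A}f.  \label{pointwise}
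\end{equation}
Now use $\E_{v}(1-\langle z,v\rangle )^{-d}=1+\frac{d}{2}|z|^{2}+O(|z|^{4})$ for $|z|\leq 1/2$, and integrate.
\end{proof}

We need two expansions of $\Xi $. By (\ref{kappa}),
\begin{equation}
\Xi (A)=\frac{d\,t^{2}}{2(d+1)}\left( d+1-\tr A^{2}-\frac{2}{\det A}\right) +O(t^{4}),  \label{xi1}
\end{equation}
locally uniformly in $A$, and the same holds for all derivatives in $A$. Applying (\ref{pointwise}) to $(B,rB)$ shows that $\Xi \leq 0=\Xi (I)$, so $I$ is a critical point of $\Xi $ for every $t$. Hence, for small $T$,
\begin{equation}
\Xi (I+T)=-\frac{d\,t^{2}}{d+1}\left( \tr T^{2}+\frac{1}{2}(\tr T)^{2}\right) +O\big(t^{2}|T|^{2}(|T|+t^{2})\big),  \label{xi2}
\end{equation}
where $|T|$ is the Hilbert-Schmidt norm.

\section{Large perturbations}

In this section and the next we consider sequences of $\delta $-pairs with $\delta \rightarrow 0$, and we suppress the index. The following lemma is a version of the upper semicontinuity of affine surface area \cite{Lu} in which the body and $\delta $ vary together. As in \cite{Lu}, the point is to express this quantity as an infimum of continuous functionals.

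\begin{lemma}
\label{large}Let $d\geq 2$. Consider a sequence of $\delta $-pairs $(K,L)$ with $\delta \rightarrow 0$, $\vol(K)=v_{d}$, $L$ isotropic and $\Delta \leq o(t^{2})$. Then
\begin{equation}
(1-o(1))B\subset L\subset K\subset (1+o(1))B.  \label{close}
\end{equation}
\end{lemma}

\begin{proof}
By lemma \ref{core}, $\vol(L)\rightarrow v_{d}$. Since the bodies $L$ are isotropic, they eventually lie between $cB$ and $CB$. After passing to a subsequence, they converge to an isotropic convex body $L_{\infty }$ of volume $v_{d}$. By (\ref{star}) and $\vol(K\setminus L)\rightarrow 0$, both $\rho _{K}$ and $\rho _{L}$ converge uniformly to $1/g$, where $g=\Vert \cdot \Vert _{L_{\infty }}$. It suffices to prove that $L_{\infty }=B$.

By convexity, $\nabla u\rightarrow -\nabla g/g$ boundedly and almost everywhere. Fix a smooth positive definite field $A$. We divide the inequality of lemma \ref{cone} by $t^{2}$ and pass to the limit, using (\ref{xi1}), lemma \ref{jacobian} and the identity $\int H^{\ast }(A^{2})d\sigma =-d\int \tr A^{2}d\sigma $. The result is
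\[
\frac{d}{2}\int \frac{|A\nabla g|^{2}}{g^{d+2}}d\sigma \geq \frac{d}{2}-\frac{d}{d+1}\int \frac{d\sigma }{\det A}+\frac{1}{2(d+1)}\int g^{-d}H^{\ast }(A^{2})\,d\sigma .
\]
Since $g$ is convex, the distribution $\Gamma =g^{-d-1}(\nabla ^{2}g+gI)$ is a measure with positive semidefinite values. The chain rule, justified by mollification, gives
\[
H(g^{-d})=-d\cdot \Gamma +d(d+1)g^{-d-2}\nabla g\otimes \nabla g.
\]
The terms containing $\nabla g$ cancel, and we are left with
\begin{equation}
d+1\leq \int \tr(A^{2}\Gamma )+2\int \frac{d\sigma }{\det A}.  \label{limit}
\end{equation}
By approximation in $L^{1}(\sigma +\tr\Gamma )$, this extends to Borel fields with $\ell ^{-1}I\leq A\leq \ell I$, for any $\ell \geq 1$.

Let $Q$ be the density of the absolutely continuous part of $\Gamma $. On a null set that carries the singular part, take $A=\ell ^{-1}I$. Elsewhere let $A$ minimize $\tr(A^{2}Q)+2/\det A$ subject to the above bounds. By the inequality of arithmetic and geometric means, the minimum decreases to $(d+1)(\det Q)^{1/(d+1)}$ as $\ell \rightarrow \infty $. Thus (\ref{limit}) gives
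\[
1\leq \int (\det Q)^{1/(d+1)}d\sigma =\int g^{1-d}s^{1/(d+1)}d\sigma ,
\]
where $s$ is the determinant of the absolutely continuous part of $\nabla ^{2}g+gI$. Now $g$ is the support function of $L_{\infty }^{\ast }$, and $s$ is the density, with respect to spherical Lebesgue measure, of the absolutely continuous part of its surface area measure (see \cite{Hu}). Hence $\int gs\,d\sigma \leq \vol(L_{\infty }^{\ast })/v_{d}$. By H\"{o}lder's inequality,
\[
1\leq \left( \int g^{-d}d\sigma \right) ^{d}\int gs\,d\sigma \leq \frac{\vol(L_{\infty }^{\ast })}{v_{d}}.
\]
So $L_{\infty }$ gives equality in (\ref{santalo}). It is an isotropic ellipsoid of volume $v_{d}$, that is, $L_{\infty }=B$.
\end{proof}

\section{Small perturbations}

\begin{proof}[Proof of proposition \ref{main}]
Suppose that the proposition is false. Then there is a sequence of $\delta $-pairs with $\delta \rightarrow 0$ and $\vol(K)=v_{d}$, and a sequence of positive numbers $\varepsilon \rightarrow 0$, such that $\Delta <\varepsilon t^{2}\asym(K)^{2}$. We put $L$ in isotropic position, so that (\ref{close}) holds by lemma \ref{large}. We then apply volume preserving affine maps, tending to the identity, that make $K$ isotropic instead. This preserves (\ref{close}).

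In the notation (\ref{notation}), $\Vert f\Vert _{\infty }\rightarrow 0$ and the functions $f$ are uniformly Lipschitz. Since $L$ is convex, also $\Vert \nabla u\Vert _{\infty }\rightarrow 0$. As $\asym(K)\leq \int |f|d\sigma $, we have
\begin{equation}
\Delta <\varepsilon t^{2}\Vert f\Vert ^{2}.  \label{absurd}
\end{equation}
Since $K$ is isotropic, $(1+f)^{(d+k)/d}$ is orthogonal to the harmonics of degree $k$ for $k=1,2$. Hence
\begin{equation}
f_{0}=0,\qquad \Vert f_{1}\Vert +\Vert f_{2}\Vert \leq o(1)\Vert f\Vert .  \label{affine}
\end{equation}

Fix an integer $k_{0}\geq 3$, to be chosen at the end. The constants $c,C$ will not depend on $k_{0}$, but the rate of convergence in $o(\cdot )$ may. Write
\[
f=f^{\mathrm{lo}}+f^{\mathrm{mid}}+f^{\mathrm{hi}},
\]
where $f^{\mathrm{lo}}$ contains the degrees $k\leq k_{0}$, $f^{\mathrm{hi}}$ contains those with $\lambda _{k}t^{2}>1$, and $f^{\mathrm{mid}}$ contains the rest. Put
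\[
N=\Vert \nabla (f^{\mathrm{lo}}+f^{\mathrm{mid}})\Vert ,\qquad N_{\mathrm{mid}}=\Vert \nabla f^{\mathrm{mid}}\Vert ,\qquad \beta =\Vert \nabla u\Vert .
\]

\textit{Step 1: high frequencies.} We show that
\begin{equation}
\Vert f^{\mathrm{hi}}\Vert \leq o(t)N,\qquad \beta \leq (1+o(1))\frac{N}{d},\qquad \Vert f\Vert \leq 2N.  \label{step1}
\end{equation}
Consider the loss in (\ref{pointwise}) for round cones, $D(\xi )=\kappa -\E_{v}R_{\xi }(tv)$. Since $\int \M_{I}f\,d\sigma =0$, we have
\begin{equation}
\int D\,d\sigma \leq \Delta +Ct^{2}\beta ^{2}\leq Ct^{2}(\Vert f\Vert ^{2}+\beta ^{2}).  \label{loss}
\end{equation}
On the other hand, (\ref{cap}) gives
\[
v_{d-1}t^{d-1}D(\xi )\geq \int_{t\leq |v|\leq 2t}(R_{\xi })_{+}\,dv+\int_{|v|\leq t}(R_{\xi })_{-}\,dv.
\]
The function $R_{\xi }$ is $C$-Lipschitz on $\{|v|\leq 2t\}$, and it satisfies $R_{\xi }(0)\geq 0$ and $\E_{v}R_{\xi }(tv)\leq \kappa $. Hence $|R_{\xi }|\leq Ct$ on this ball. It follows that for $|s-t|\leq c|R_{\xi }(t\omega )|$ we have $s\in \lbrack t/2,2t]$, and $R_{\xi }(s\omega )$ has the same sign as $R_{\xi }(t\omega )$ and at least half its size. Integrating in polar coordinates, we get $D(\xi )\geq ct^{-1}\E_{\omega }R_{\xi }(t\omega )^{2}$. By (\ref{loss}),
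\begin{equation}
\mathcal{R}:=\left( \int \E_{\omega }R_{\xi }(t\omega )^{2}d\sigma (\xi )\right) ^{1/2}\leq Ct^{3/2}(\Vert f\Vert +\beta ).  \label{R}
\end{equation}

With $\eta =\xi \cos \alpha +\omega \sin \alpha $, and with $\rho _{L}$ and $\nabla u$ evaluated at $\xi $, we have
\begin{equation}
R_{\xi }(t\omega )=r^{d}f(\eta )+(r^{d}-\rho _{L}^{d})-d\cdot t\rho _{L}^{d}\langle \nabla u,\omega \rangle +O(t^{2}|\nabla u|^{2}).  \label{onrim}
\end{equation}
The second and third terms are affine in $\omega $, so $\mathcal{D}(f)\leq C\mathcal{R}+Ct^{2}\beta $. We combine this with lemma \ref{rim}, (\ref{R}) and the bound $\Vert f\Vert \leq N+\Vert f^{\mathrm{hi}}\Vert $. For small $t$ we obtain
\[
\mathcal{R}+\Vert f^{\mathrm{hi}}\Vert \leq Ct^{3/2}(N+\beta ).
\]
Next, multiply (\ref{onrim}) by $(d-1)\omega $ and average over $\omega $. By (\ref{means}) and (\ref{pbound}), the vector field $(d-1)\E_{\omega }[f(\eta )\omega ]$ has $L^{2}$ norm at most $tN+C\Vert f^{\mathrm{hi}}\Vert $. Hence
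\[
(d-o(1))t\beta \leq tN+C\Vert f^{\mathrm{hi}}\Vert +C\mathcal{R}.
\]
The last two inequalities imply (\ref{step1}).

By (\ref{step1}) and lemma \ref{cone}, every sequence of continuous fields $A$ that tends uniformly to $I$ satisfies
\begin{equation}
\Delta +(1+o(1))\frac{t^{2}N^{2}}{2d}\geq \int \Xi (A)\,d\sigma +\int \M_{A}f\,d\sigma .  \label{test}
\end{equation}

\textit{Step 2: intermediate frequencies.} We show that, far enough along the sequence,
\begin{equation}
N_{\mathrm{mid}}^{2}\leq CN^{2}/\lambda _{k_{0}}.  \label{step2}
\end{equation}
For this we use round cones of variable aperture. For a constant $a\in \lbrack 1/2,2]$, the operator $\M_{aI}$ multiplies harmonics of degree $k$ by
\[
m_{k}(a)=\E_{v}\psi _{k}(at|v|),\qquad \text{where }\psi _{k}(s)=(1+s^{2})^{-d/2}p_{k}(\arctan s).
\]
Let $\M_{a}^{\prime }$ and $\M_{a}^{\prime \prime }$ be the operators with multipliers $m_{k}^{\prime }(a)$ and $m_{k}^{\prime \prime }(a)$. We have
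\[
m_{k}^{\prime }(a)=\E_{v}[t|v|\psi _{k}^{\prime }(at|v|)]=\frac{d-1}{a}(\psi _{k}(at)-m_{k}(a)).
\]
These two formulae and (\ref{pbound}) give, for $k\geq 1$,
\begin{equation}
|m_{k}^{\prime }(a)|\leq C,\qquad |m_{k}^{\prime \prime }(a)|\leq Ct^{2}\sqrt{\lambda _{k}}\min \{\sqrt{\lambda _{k}},t^{-1}\}.  \label{mbound}
\end{equation}
If $\lambda _{k}t^{2}\leq 1$, then $p_{k}\geq 1/2$ on $[0,\alpha ]$ by (\ref{pbound}). In this case (\ref{ode}) gives $-p_{k}^{\prime }(\phi )\geq c\lambda _{k}\phi $ on $[0,\alpha ]$, and so
\begin{equation}
-m_{k}^{\prime }(1)\geq ct^{2}\lambda _{k}.  \label{mlower}
\end{equation}

Fix $\Lambda >0$, and take $A=(1-\chi )I$ with
\[
\chi =\Lambda \sum_{k>k_{0}}e^{-t^{2}\lambda _{k}}f_{k}.
\]
The heat semigroup is a contraction in the uniform norm, so $\Vert \chi \Vert _{\infty }\leq \Lambda \Vert f-f^{\mathrm{lo}}\Vert _{\infty }\rightarrow 0$. By (\ref{step1}),
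\[
\Vert \nabla \chi \Vert \leq 2\Lambda N,\qquad \Vert \chi \Vert ^{2}\leq \Lambda ^{2}N_{\mathrm{mid}}^{2}/\lambda _{k_{0}}+o(1)N^{2}.
\]
For a smooth function $h$ of mean zero, Taylor's formula in the variable $a$ reads
\[
\M_{A}h=\M_{I}h-\chi \M_{1}^{\prime }h+\int_{0}^{\Vert \chi \Vert _{\infty }}\big[(\chi -s)_{+}\M_{1-s}^{\prime \prime }h+(\chi +s)_{-}\M_{1+s}^{\prime \prime }h\big]ds.
\]
The gradients of $(\chi -s)_{+}$ and $(\chi +s)_{-}$ have norm at most $\Vert \nabla \chi \Vert $. We integrate over the sphere and apply the Cauchy-Schwarz inequality to the harmonic expansions. By (\ref{mbound}),
\[
\left\vert \int (\M_{A}h+\chi \M_{1}^{\prime }h)\,d\sigma \right\vert \leq Ct^{2}\Vert \chi \Vert _{\infty }\Vert \nabla \chi \Vert \Big(\sum_{k}\min \{\lambda _{k},t^{-2}\}\Vert h_{k}\Vert ^{2}\Big)^{1/2}.
\]
By uniform approximation this also holds for $h=f$, and then the right side is $o(t^{2})N^{2}$. Moreover, (\ref{mbound}) and (\ref{mlower}) give
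\[
-\int \chi \M_{1}^{\prime }f\,d\sigma \geq c\Lambda t^{2}N_{\mathrm{mid}}^{2}-C\Lambda \Vert f^{\mathrm{hi}}\Vert ^{2},
\]
while $\Xi (A)\geq -Ct^{2}\chi ^{2}$ by (\ref{xi2}). Substituting in (\ref{test}) and using (\ref{absurd}) and (\ref{step1}), we obtain
\[
\left( c\Lambda -\frac{C\Lambda ^{2}}{\lambda _{k_{0}}}\right) N_{\mathrm{mid}}^{2}\leq \left( \frac{1}{2d}+o(1)\right) N^{2}.
\]
The choice $\Lambda =c\lambda _{k_{0}}/(2C)$ proves (\ref{step2}).

\textit{Step 3: low frequencies.} Here the constants matter, and we use elliptical cones. Let $W=Hf^{\mathrm{lo}}$, and take $A=I+T$ with
\[
T=\frac{1}{2d}\left( W-\frac{\tr W}{d+1}I\right) .
\]
The fields $T$ lie in a fixed finite dimensional space. In any norm on that space they are $O(\Vert f\Vert )$, with a constant that depends on $k_{0}$. The linear map $f^{\mathrm{lo}}\mapsto H^{\ast }T$ commutes with rotations, so $H^{\ast }T$ contains only degrees $k\leq k_{0}$. We subtract the formula of lemma \ref{jacobian} for the field $I$ from the formula for $A$. Since $f_{0}=0$, this gives
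\begin{align*}
\int \M_{A}f\,d\sigma & =\frac{t^{2}}{d+1}\int fH^{\ast }T\,d\sigma +o(t^{2})\Vert f\Vert ^{2} \\
& =\frac{t^{2}}{d+1}\int \tr(TW)\,d\sigma +o(t^{2})\Vert f\Vert ^{2}.
\end{align*}
Our choice of $T$ means that $W=d(2T+(\tr T)I)$. By (\ref{xi2}), the right side of (\ref{test}) is therefore
\[
\frac{t^{2}}{4d(d+1)^{2}}\int \big[(d+1)|W|^{2}-(\tr W)^{2}\big]d\sigma +o(t^{2})N^{2}.
\]
Bochner's formula on the sphere gives $\Vert \nabla ^{2}f_{k}\Vert ^{2}=\lambda _{k}(\lambda _{k}-d+2)\Vert f_{k}\Vert ^{2}$, and different degrees are orthogonal. Hence
\begin{align*}
\int |W|^{2}d\sigma & =\sum_{k\leq k_{0}}\big(\lambda _{k}^{2}+(d+2)\lambda _{k}+d^{2}(d-1)\big)\Vert f_{k}\Vert ^{2}, \\
\int (\tr W)^{2}d\sigma & =\sum_{k\leq k_{0}}\big(\lambda _{k}+d(d-1)\big)^{2}\Vert f_{k}\Vert ^{2}.
\end{align*}
We insert these expressions and $N^{2}=\sum_{k\leq k_{0}}\lambda _{k}\Vert f_{k}\Vert ^{2}+N_{\mathrm{mid}}^{2}$ in (\ref{test}). Since $\lambda _{1}=d-1$ and $\lambda _{2}=2d$, the result simplifies to
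\[
\frac{\Delta }{t^{2}}\geq \sum_{k\leq k_{0}}\frac{(\lambda _{k}-\lambda _{1})(\lambda _{k}-\lambda _{2})}{4(d+1)^{2}}\Vert f_{k}\Vert ^{2}-\frac{N_{\mathrm{mid}}^{2}}{2d}-o(1)N^{2}.
\]
For $k\geq 3$, the coefficient of $\Vert f_{k}\Vert ^{2}$ is at least $c\lambda _{k}$. By (\ref{affine}) and (\ref{step2}),
\[
\frac{\Delta }{t^{2}}\geq \left( c-\frac{C}{\lambda _{k_{0}}}-o(1)\right) N^{2}.
\]
Choose $k_{0}$ so that $C/\lambda _{k_{0}}\leq c/2$. Since $\Vert f\Vert \leq 2N$, the last inequality eventually contradicts (\ref{absurd}).
\end{proof}

\section{The plane}

When $d=2$ the quantity $\mathcal{D}(f)$ vanishes identically, and a single high frequency can resonate with the width of the caps. Resonances of this kind are familiar from the planar version of Ulam's floating body problem (see \cite{We}).

\begin{proof}[Proof of theorem \ref{plane}]
Let $k\geq 2$ be even, and define $K$ by $\rho _{K}(\theta )^{2}=1+\varepsilon \cos k\theta $. For small $\varepsilon $ this is a smooth centrally symmetric convex body of area $\pi $. Let $q(\theta )$ be the distance from the origin to the line with normal angle $\theta $ that cuts off area $\delta \pi $. It is determined by
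\[
2\delta \pi =\int_{-\pi /2}^{\pi /2}\big(1+\varepsilon \cos k(\theta +\phi )-q(\theta )^{2}\sec ^{2}\phi \big)_{+}d\phi .
\]
When $\varepsilon =0$ we have $q=r$, and the expression in parentheses vanishes at $\phi =\pm \alpha $ with slope $\mp 2t$. By the implicit function theorem, $q$ is smooth in $(\varepsilon ,\theta )$. In particular $q+q^{\prime \prime }>0$ for small $\varepsilon $, so $q$ is the support function of $K_{\delta }$.

Write $q^{2}=r^{2}(1+\varepsilon w_{1}+\varepsilon ^{2}w_{2}+O(\varepsilon ^{3}))$. The terms of order $\varepsilon $ and $\varepsilon ^{2}$ in the above equation are
\[
2r^{2}tw_{1}=\int_{-\alpha }^{\alpha }\cos k(\theta +\phi )\,d\phi ,\qquad 2r^{2}tw_{2}=\frac{1}{4t}\sum_{\pm }\big(\cos k(\theta \pm \alpha )-w_{1}\big)^{2}.
\]
The last sum comes from the motion of the two endpoints. Therefore
\[
w_{1}=\gamma \cos k\theta ,\qquad \gamma =\frac{\sin k\alpha }{kr^{2}t},\qquad \int w_{2}\,d\sigma =\frac{1-2\gamma \cos k\alpha +\gamma ^{2}}{8r^{2}t^{2}}.
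\]
The area of $K_{\delta }$ is $\pi \int (q^{2}-(q^{\prime })^{2})d\sigma $. Using $r^{-2}=1+t^{2}$, we find that
\[
\mathrm{vol}_{2}(K_{\delta })=\pi r^{2}+\frac{\pi \varepsilon ^{2}}{8t^{2}}\big[(\gamma -\cos k\alpha )^{2}-t^{2}\sin ^{2}k\alpha \big]+O(\varepsilon ^{3}).
\]
It remains to find an even $k$ such that $\sin k\alpha \neq 0$ and
\begin{equation}
\left\vert \cot k\alpha -\frac{1}{kr^{2}t}\right\vert <t.  \label{resonance}
\end{equation}
If $\alpha /\pi $ is irrational, there are arbitrarily large even $k$ with $|\cot k\alpha |<t/2$. Suppose that $\alpha /\pi $ is rational. The interval $[\pi /2-\alpha ,\pi /2+\alpha )$ contains a multiple of $2\alpha $, whose cotangent $x$ lies in $(-t,t]$. By periodicity, $\cot k\alpha =x$ for arbitrarily large even $k$. In both cases (\ref{resonance}) holds once such a $k$ is large enough.
\end{proof}

\begin{proof}[Proof of theorem \ref{polar}]
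For small $\delta $, the set $L=F_{\delta }(\mu )$ is a convex body by lemma \ref{core}. For $d\geq 3$ the result follows from (\ref{santalo}) and theorem \ref{measures}.

Let $d=2$ and $\Vert \varphi \Vert _{\infty }=1$, and suppose that $\mathrm{vol}_{2}(L^{\ast })\geq \pi ^{2}r^{-2}$. By (\ref{santalo}), $\mathrm{vol}_{2}(L)\leq r^{2}$. If $L$ is an ellipse, then $\mu $ is uniform on an ellipse by lemma \ref{round}, and equality holds. We must therefore rule out a sequence of such measures with $\delta \rightarrow 0$ for which $L$ is not an ellipse.

Given such a sequence, apply lemma \ref{compress} and an affine map. We obtain $\delta $-pairs $(K,L)$ such that $L$ is isotropic, $\mathrm{vol}_{2}(K)=\pi $, $\Delta \leq 0$ and $\mathrm{vol}_{2}(L^{\ast })\geq \pi r^{-2}$. By lemma \ref{large}, $L\rightarrow B$. Put $\beta =\Vert \nabla u\Vert $, which is positive since $L$ is not a disc. Lemma \ref{cone} with $A=I$ gives $\Delta \geq -Ct^{2}\beta ^{2}$, and hence
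\begin{equation}
\pi ^{-2}\mathrm{vol}_{2}(L)\mathrm{vol}_{2}(L^{\ast })\geq 1-Ct^{2}\beta ^{2}.  \label{product}
\end{equation}

On the unit circle, write $\Vert \cdot \Vert _{L}$ as a constant multiple of $1+h$, where $\int h\,d\sigma =0$. Then $\Vert h\Vert _{\infty }\rightarrow 0$ and $\Vert h^{\prime }\Vert =(1+o(1))\beta $. As in (\ref{affine}), isotropy gives $\Vert h_{1}\Vert +\Vert h_{2}\Vert \leq o(1)\Vert h\Vert $, so $\Vert h^{\prime }\Vert ^{2}\geq (9-o(1))\Vert h\Vert ^{2}$. The left side of (\ref{product}) equals
\[
\int (1+h)^{-2}d\sigma \int \big((1+h)^{2}-(h^{\prime })^{2}\big)d\sigma \leq 1+(4+o(1))\Vert h\Vert ^{2}-\Vert h^{\prime }\Vert ^{2}.
\]
This is eventually at most $1-\beta ^{2}/2$, which contradicts (\ref{product}) because $t\rightarrow 0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} K. Atkinson and W. Han, \textit{Spherical harmonics and approximations on the unit sphere: an introduction}, Lecture Notes in Math. 2044, Springer, 2012.

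\bibitem{BL} I. B\'{a}r\'{a}ny and D. G. Larman, \textit{Convex bodies, economic cap coverings, random polytopes}, Mathematika 35 (1988), 274--291.

\bibitem{Fr} D. Fresen, \textit{Comments on the floating body and the hyperplane conjecture}, arXiv preprint, February 2011.

\bibitem{Fr2} D. Fresen, \textit{A multivariate Gnedenko law of large numbers}, Ann. Probab. 41 (2013), 3051--3080.

\bibitem{Fu} B. Fuglede, \textit{Stability in the isoperimetric problem for convex or nearly spherical domains in} $\mathbb{R}^{n}$, Trans. Amer. Math. Soc. 314 (1989), 619--638.

\bibitem{Gr} H. Groemer, \textit{On the mean value of the volume of a random polytope in a convex set}, Arch. Math. 25 (1974), 86--90.

\bibitem{Hu} D. Hug, \textit{Curvature relations and affine surface area for a general convex body and its polar}, Results Math. 29 (1996), 233--248.

\bibitem{KL} B. Klartag and J. Lehec, \textit{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. 35 (2025).

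\bibitem{Lu} E. Lutwak, \textit{Extended affine surface area}, Adv. Math. 85 (1991), 39--68.

\bibitem{LYZ} E. Lutwak, D. Yang and G. Zhang, $L_{p}$ \textit{affine isoperimetric inequalities}, J. Differential Geom. 56 (2000), 111--132.

\bibitem{MP} M. Meyer and A. Pajor, \textit{On the Blaschke-Santal\'{o} inequality}, Arch. Math. 55 (1990), 82--93.

\bibitem{NSW} S. Nagy, C. Sch\"{u}tt and E. Werner, \textit{Halfspace depth and floating body}, Stat. Surv. 13 (2019), 52--118.

\bibitem{PP} G. Paouris and P. Pivovarov, \textit{A probabilistic take on isoperimetric-type inequalities}, Adv. Math. 230 (2012), 1402--1422.

\bibitem{Pe} C. M. Petty, \textit{Affine isoperimetric problems}, Ann. New York Acad. Sci. 440 (1985), 113--127.

\bibitem{SW} C. Sch\"{u}tt and E. Werner, \textit{The convex floating body}, Math. Scand. 66 (1990), 275--290.

\bibitem{We} F. Wegner, \textit{Floating bodies of equilibrium}, Stud. Appl. Math. 111 (2003), 167--183.
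\end{thebibliography}

\end{document}
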